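# The Worst-Case Tail of a Long Average under Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\kappa>1$. Let $V_n(t,\kappa)$ be the supremum of $\mathbb P(X_1+\dots+X_n\ge t\sqrt n)$ over independent variables with mean $0$, variance $1$ and fourth moment at most $\kappa$. Li, Han, Jiang and Gao studied $n=1$ and deduced an upper bound for every $n$. We find how far that bound can be lowered when $n$ is large. The answer changes at a threshold $t_n$ with
$$t_n^2=\log n+6\log\log n-\log\bigl(288\pi(\kappa-1)\bigr)+o(1).$$
Fix $\varepsilon>0$ and let $n$ be large. Suppose that $t\ge0$, $t^2\le t_n^2-\varepsilon$, and $t$ avoids a window of width $O(n^{-1/2})$ around $1$. Then $V_n$ is *exactly* a binomial tail whenever the threshold lies on that binomial's lattice, and the maximizer is unique. At the other thresholds in this range, two binomial tails enclose $V_n$ to within $O(n^{-3/2})$. The boundary is sharp: for $t^2\ge t_n^2+\varepsilon$, an explicit three-point law beats all two-point laws. We also determine the excess of $V_n$ over the Gaussian tail up to a factor $1+o(1)$, uniformly over all $t\ge0$. The required sample size is not computed.

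## 1. Introduction

A kurtosis bound is usually assumed of each observation and then applied to their average. For one observation from the class
$$\mathcal C(\kappa)=\{X:\ \mathbb EX=0,\ \mathbb EX^2=1,\ \mathbb EX^4\le\kappa\},$$
Li, Han, Jiang and Gao (2026) mapped the worst-case tail $V_1(t,\kappa)$. They bound the tail of a standardized average by $V_1(t,3+(\kappa-3)/n)$, and their confidence intervals and median-of-means constant come from this step and its two-sided form. The step is optimal for the moments of the average that it uses, but it discards the rest of independence. This leaves a question:

*how large can $\mathbb P(X_1+\dots+X_n\ge t\sqrt n)$ be for independent $X_j\in\mathcal C(\kappa)$?*

We call the supremum $V_n(t,\kappa)$. The summands need not share a law. Throughout, $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail.

| work | method | bound at $(t,\kappa)=(2,3)$ |
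|---|---|---|
| Cantelli | variance of the sum | $1/5$ |
| Li et al. (2026) | kurtosis of the sum | $2/11$ |
| Derumigny et al. (2021) | uniform Edgeworth bound | $\bar\Phi(2)+0.584/\sqrt n+O(1/n)$ |
| this paper | matching bound and example | $\bar\Phi(2)+0.1043\ldots/\sqrt n+O(1/n)$ |

*Table 1. Here $\bar\Phi(2)\approx0.02275$. The third row inserts $\mathbb E|X|^3\le\sqrt\kappa$ and $|\mathbb EX^3|\le\sqrt{\kappa-1}$ into their Theorem 2.1.*

**The map.** As $n\to\infty$, the excess $V_n-\bar\Phi(t)$ has three regimes.

- **Regime I (binomial), $0\le t\le t_n$.** The whole kurtosis budget goes into the span and skewness of a two-point law. The excess is asymptotic to
$$\frac{\varphi(t)}{6\sqrt n}\Bigl(3\sqrt{\kappa+3}+|t^2-1|\sqrt{\kappa-1}\Bigr).$$
- **Regime II (split budget), $t^2=t_n^2+y$ with $y>0$ fixed.** A fraction $e^{-y}$ of the budget $\kappa-1$ goes into skewness and the rest into a remote atom. The excess is asymptotic to $(\kappa-1)(1+e^{-y})/(nt^4)$.
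- **Regime III (one jump), $t^2-t_n^2\to\infty$.** The remote atom takes everything. The excess is asymptotic to $(\kappa-1)/(nt^4)$.

**Exact values.** Our main result removes the error term at the lattice thresholds of Regime I, apart from narrow windows at $1$ and $t_n$. For every sufficiently large $n$, no independent summands in $\mathcal C(\kappa)$ have a larger tail there than $n$ copies of one two-point law. Boundedness is not assumed, and no constant factor is lost.

**The instrument.** We replace polynomial certificates by majorants with compactly supported Fourier transform. They agree with the indicator on a lattice and penalize any sum that leaves it. Every error term is either absorbed by this penalty or proportional to the distance from the extremal law. This is why asymptotic estimates yield an exact inequality.

**Related work.** Esseen (1945, 1956) found the span and skewness corrections for a fixed law and optimized them under a third-moment normalization. Chistyakov (2002) and Shevtsova (2011) obtained estimates uniform in the law. The closest exact result we know is that of He and Cheng (2026): the i.i.d. Berry–Esseen inequality holds with Esseen's constant for all large $n$. These optimization results concern the largest error over all thresholds and do not identify the maximal probability at a given one. For fixed $t$, our $n^{-1/2}$ term is what Esseen's expansion predicts, and He and Cheng prove a corresponding envelope along convergent sequences of laws. Derumigny, Girard and Guyonvarch (2021) give explicit bounds under four moments.

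In the far tail, the Gaussian-plus-one-jump picture is classical (Nagaev, 1979). Catoni (2012) proved upper and lower bounds for the deviations of the empirical mean at a given kurtosis. For summands bounded above, Bentkus and Juškevičius (2008) use skewness and kurtosis to obtain binomial comparisons up to a constant factor.

Three of our tools are borrowed. The first is Lindeberg's replacement method. The second is Beurling's majorant (see Vaaler, 1985), whose probabilistic counterpart is the smoothing inequality of Prawitz (1972). The third is two-point Hermite interpolation, which Mattner and Shevtsova (2019) use in comparing smooth expectations with binomial ones.

**Contributions.** To our knowledge, the following are new.

- **(Uniform map.)** The worst-case excess, with vanishing relative error at all thresholds $t\ge 0$ (Theorem 3.1).
- **(Exact extremality.)** The binomial inequality for large $n$, and the sharp threshold at which it fails (Theorem 3.2).
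- **(Applications.)** The limiting worst-case quantiles, and the point where the one- and two-sided problems merge (Section 5).

**Organization.** Section 2 fixes notation and Section 3 states the theorems. Section 4 presents the certificate, Section 5 the applications, and Section 6 the limitations. Appendix A collects external and auxiliary facts. Appendix B contains the remaining proofs.

## 2. Setup: two-point laws, deficits, and band-limited functions

**The two-point laws.** Fix $\kappa>1$ and $t\ge0$, and put
$$u=\sqrt{\kappa-1},\qquad h=\sqrt{\kappa+3},\qquad \omega=2\pi/h,\qquad T=t\sqrt n .$$
Let $\sigma=-1$ if $t<1$, and $\sigma=1$ otherwise. Let $\xi$ be the centered variable supported on the roots $(\sigma u\pm h)/2$ of
$$Q(x)=x^2-\sigma ux-1 .$$
Its upper atom has mass $p_\sigma=(1-\sigma u/h)/2$, and its first four moments are $0,1,\sigma u,\kappa$. For $\sigma=-1$ it is the plateau law of Li et al.

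Write $S^*$ for a sum of $n$ independent copies of $\xi$, and set
$$B_n(t,\kappa)=\mathbb P(S^*\ge T)=\mathbb P\bigl(\mathrm{Bin}(n,p_\sigma)\ge np_\sigma+T/h\bigr).$$
We call $t$ a *lattice threshold* if $np_\sigma+T/h$ is an integer.

**Deficits.** Let $X_1,\dots,X_n\in\mathcal C(\kappa)$ be independent, with sum $S$. Put
$$\gamma_j=\mathbb EX_j^3,\qquad \delta_j=u-\sigma\gamma_j,\qquad D=\sum_j\delta_j .$$
By Lemma A.3, $0\le\delta_j\le2u$, and $\delta_j=0$ only if $X_j$ has the law of $\xi$.

**Band-limited functions.** Write $\hat g(s)=\int g(x)e^{-isx}dx$ and $\mathbf 1_+=\mathbf 1_{[0,\infty)}$. The *spectrum* of $g$ is the support of the distribution $\hat g$.

**Definition 2.1.** Let $\Omega=0.98\,\omega$. A *kernel* is a continuous complex function $g$ with spectrum in $[-\Omega,\Omega]$ and $|g(x)|\le C(1+|x|)^{-6}$. A *step* is a continuous real function $H$ with spectrum in $[-\Omega,\Omega]$ and $|H(x)-\mathbf 1_+(x)|\le C(1+|x|)^{-8}$.

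**Notation.** We use three scales:
$$N=\frac{\varphi(t)}{\sqrt n},\qquad \beta=\frac{|t^2-1|\varphi(t)}{6n^{3/2}},\qquad \Gamma=\Gamma_n(t)=\frac{\sqrt n\,t^6\varphi(t)}{12}.$$
The function $\Gamma_n$ decreases on $[\sqrt6,\infty)$. For large $n$, let $t_n$ be the largest solution of $\Gamma_n(t)=u$. Taking logarithms gives the expansion in the abstract.

The integer $n$ is always sufficiently large. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on $\kappa$ and on the constant in Definition 2.1. They are locally uniform in $\kappa>1$ and never depend on the laws of the summands.

## 3. Main results

### 3.1 The map for averages

**Theorem 3.1 (The worst-case excess).** *Fix $\kappa>1$ and define*
$$M_n(t)=\begin{cases}\dfrac{\varphi(t)}{6\sqrt n}\bigl(3h+|t^2-1|\,u\bigr),&0\le t\le t_n,\\[2ex] \dfrac{u^2+\Gamma_n(t)^2}{nt^4},&t>t_n.\end{cases}$$
*Then*
$$\lim_{n\to\infty}\ \sup_{t\ge0}\left|\frac{V_n(t,\kappa)-\bar\Phi(t)}{M_n(t)}-1\right|=0 .$$
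*On bounded sets of $t$, $V_n=\bar\Phi+M_n+O(1/n)$. Both statements remain true if the supremum defining $V_n$ is restricted to i.i.d. summands with at most three atoms.*

**Reading the map.** For large $t$, skewness $\gamma$ adds about $2\Gamma\gamma/(nt^4)$ to the tail and uses $\gamma^2$ of the budget $u^2$. The remainder pays for an atom near $T$ of mass $(u^2-\gamma^2)/T^4$. Maximizing $2\Gamma\gamma+u^2-\gamma^2$ over $|\gamma|\le u$ gives $\gamma=\min(\Gamma,u)$, which explains the transition at $t_n$.

### 3.2 Exact extremality and its boundary

**Theorem 3.2 (The binomial worst case).** *Fix $\kappa>1$. There is $C_0=C_0(\kappa)$ such that the following hold for every $\varepsilon>0$ and all $n\ge n_0(\kappa,\varepsilon)$. In (i) and (ii), assume*
$$t\ge0,\qquad |t-1|\ge C_0/\sqrt n,\qquad t^2\le t_n^2-\varepsilon .$$

*(i) **(Lattice thresholds.)** If $t$ is a lattice threshold, then*
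$$V_n(t,\kappa)=B_n(t,\kappa).$$
*The value is attained only when every $X_j$ has the law of $\xi$.*

*(ii) **(Other thresholds.)** There are $\kappa_-\le\kappa\le\kappa_+$, with $\kappa_+-\kappa_-=O(1/n)$, for both of which $t$ is a lattice threshold. They satisfy*
$$B_n(t,\kappa_-)\le V_n(t,\kappa)\le B_n(t,\kappa_+)\le B_n(t,\kappa_-)+O(n^{-3/2}).$$

*(iii) **(Sharpness.)** If $t\ge\sqrt{t_n^2+\varepsilon}$, then some i.i.d. three-point summands in $\mathcal C(\kappa)$ have a strictly larger tail than all independent two-point summands in $\mathcal C(\kappa)$.*

*Proof sketch.* For (i), Proposition 4.2 bounds the tail by the expectation of a step that interpolates the indicator on the lattice. Proposition 4.3 shows that moving away from $\xi$ lowers this expectation by $\beta D$, while a remote atom recovers at most about $2uD/T^4$. The loss exceeds the gain until $\Gamma$ falls to $u$. Full proofs are in Appendix B.

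## 4. A band-limited certificate

**Lemma 4.1 (The certificate).** *There are absolute constants $\alpha,\tau_0>0$, and for $|\tau|\le\tau_0$ a real function $H_\tau$ and a complex function $U_\tau$, both continuous in $x$ and affine in $\tau$, with these properties.*

*(a) $F_\tau:=H_\tau+2\operatorname{Re}[(e^{2\pi ix}-1)U_\tau]\ge\mathbf 1_+$ on $\mathbb R$, and $H_\tau=\mathbf 1_+$ on $\mathbb Z$.*

*(b) $H_\tau-\mathbf 1_+$ and $U_\tau$ are $O((1+|x|)^{-8})$. The spectrum of $H_\tau$ lies in $[1-2\pi,2\pi-1]$, and that of $U_\tau$ in $[-2,1]$.*

*(c) $\int(H_\tau-\mathbf 1_+)=\frac12$ and $\int U_\tau=\alpha+i\tau/(4\pi)$.*

The strict inequality $\alpha>0$ supplies the penalty for leaving a lattice. The parameter $\tau$ cancels the first-order gain from shifting the lattice. The fast decay lets the estimates reach $t_n$.

**Proposition 4.2 (Reduction to the widest lattice).** *If $\varphi(t)\ge n^{-3/4}$, then for some $\tau$ depending on $t$ and on the laws of the $X_j$,*
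$$\mathbb P(S\ge T)\le\mathbb EH_\tau\bigl((S-T)/h\bigr)+CDn^{-21/10}.$$

**Proposition 4.3 (Replacement).** *For a step $H$, define $\Lambda$ and $\Lambda^*$ by*
$$\mathbb EH(S-T)=\mathbb EH(S^*-T)-\beta D+\Lambda,$$
$$\mathbb EH(S^*-T)=\bar\Phi(t)+N\!\int(H-\mathbf 1_+)+nu\beta+\Lambda^* .$$

*(a) For all $t\ge0$, $|\Lambda|\lesssim D/n^2$ and $|\Lambda^*|\lesssim1/n$.*

*(b) For $0<\eta<\frac12$ there are $t_0,n_0$ such that, for $t\ge t_0$ and $n\ge n_0$, we have $|\Lambda^*|\le\eta/(nt^4)$ and*
$$\sum_j\mathbb P\bigl(X_j\ge(1+\eta)T\bigr)-\frac{\eta D}{T^4}\ \le\ \Lambda\ \le\ \sum_j\mathbb P\bigl(X_j>(1-\eta)T\bigr)+\frac{\eta D}{T^4}.$$

## 5. Applications

**The collapse is delayed.** For one variable, Li et al. show that the one- and two-sided worst cases agree beyond a constant depending on $\kappa$. For averages, asymptotic agreement begins much later. Let $V_n^{(2)}$ be the supremum of $\mathbb P(|S|\ge t\sqrt n)$.

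**Corollary 5.1.** *Fix $\kappa>1$. As $n\to\infty$, uniformly in $t\ge1$,*
$$V_n\sim\bar\Phi(t)+\frac{\kappa-1}{nt^4},\qquad V_n^{(2)}\sim2\bar\Phi(t)+\frac{\kappa-1}{nt^4}.$$
*Along a sequence $t=t(n)\ge1$, the ratio $V_n^{(2)}/V_n$ tends to $1$ if and only if $t^2-2\log n-3\log\log n\to+\infty$.*

Far in the tail, the bound $V_1(t,3+(\kappa-3)/n)\sim2/t^4$ is therefore too large by a factor asymptotic to $2n/(\kappa-1)$.

**Median-of-means.** As the block length grows, the per-block constant $2/11$ of Li et al. can be lowered to $2\bar\Phi(2)+o(1)\approx0.0455$, and no further. This multiplies the Chernoff exponent $-\frac12\log(4p(1-p))$ by about $3.37$.

**Worst-case quantiles.** Put $z_p=\bar\Phi^{-1}(p)$ and $t_{p,n}=\inf\{t\ge0:V_n(t,\kappa)\le p\}$.

**Corollary 5.2.** *Fix $\kappa>1$. For fixed $0<p<\frac12$,*
$$t_{p,n}=z_p+\frac{3\sqrt{\kappa+3}+|z_p^2-1|\sqrt{\kappa-1}}{6\sqrt n}+O(1/n).$$
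*As $n\to\infty$, uniformly in $0<p\le\frac1{10}$,*
$$t_{p,n}\sim\max\Bigl\{z_p,\ \Bigl(\frac{\kappa-1}{np}\Bigr)^{1/4}\Bigr\}.$$

At $\kappa=3$, the one-sided $99\%$ quantile is $2.326\ldots+2.26\ldots/\sqrt n+O(1/n)$. The moment bound gives $3.88$.

## 6. Discussion

**What the map says.** Two mechanisms of the one-variable problem survive averaging. The plateau law and its reflection govern the range below $t_n$, and the remote atom governs the far tail. In Regime II they share the budget.

**Limitations.** The variances are equal, $\kappa$ is fixed, and $n_0$ is not computed, so the theorems do not certify an interval at a stated sample size. We claim no exact formula off the lattice, in the window around $1$, or for $t^2>t_n^2-\varepsilon$. Theorem 3.1 covers all of these cases asymptotically.

**Open directions.** What is the least valid $n_0$? Which laws are exactly extremal between lattice thresholds?

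# Appendix

## A. External and auxiliary facts

### A.1 External theorems

We use the Paley–Wiener theorem: an entire function of exponential type at most $a$ that is bounded on $\mathbb R$ has spectrum in $[-a,a]$. We also use two classical facts.

**Fact A.1 (Beurling; see Vaaler, 1985).** The function
$$\mathcal B(x)=\Bigl(\frac{\sin\pi x}{\pi}\Bigr)^2\Bigl(\frac1x+\sum_{k\ge0}\frac1{(x-k)^2}\Bigr)$$
is entire of exponential type $2\pi$. It satisfies $\mathcal B\ge\mathbf 1_+$ and $\int(\mathcal B-\mathbf 1_+)=\frac12$.

**Fact A.2 (Hermite interpolation).** Let $G\in C^4(\mathbb R)$ be real, and let $\Pi$ be the cubic matching $G$ and $G'$ at the roots of $Q$. Then
$$G(x)-\Pi(x)=Q(x)^2G^{(4)}(x')/24$$
for some $x'$ in the convex hull of $x$ and the roots. The coefficients of the Newton form of $\Pi$ are $G^{(r)}(x_r)/r!$ for $0\le r\le3$, with each $x_r$ in the closed interval between the roots.

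Suppose $X$ has mean $0$, variance $1$ and third moment $\gamma$, and $G(X)$ is integrable. Put $\delta=u-\sigma\gamma$. Since $X$ and $\xi$ share two moments and $G(\xi)=\Pi(\xi)$,
$$\mathbb EG(X)-\mathbb EG(\xi)=-\sigma\delta\,G'''(x_3)/6+\mathbb E(G-\Pi)(X).\tag{A.1}$$

### A.2 Auxiliary facts, with proofs

**Lemma A.3 (Moment slack).** *Let $X\in\mathcal C(\kappa)$ have third moment $\gamma$ and characteristic function $f$. Then*
$$\mathbb E(X^2-\gamma X-1)^2\le u^2-\gamma^2,\qquad \mathbb EQ(X)^2\le2u\delta,\qquad \|f-f_\xi\|_{C^4[-3\omega,3\omega]}\lesssim\delta .$$

*Proof.* The first two inequalities follow by expanding the squares. For the third, apply (A.1) to the real and imaginary parts of $x^ke^{isx}$, for $0\le k\le4$. In each case $|G-\Pi|\lesssim Q^2$. This follows from Fact A.2 for $|x|\le2h$, and from $|G|+|\Pi|\lesssim x^4\lesssim Q^2$ otherwise. ∎

**Lemma A.4 (Frequencies).** *Let $X\in\mathcal C(\kappa)$ and $e(s)=1-|f(s)|^2$.*

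*(a) The function $\sqrt{e(s)}$ is even and subadditive, and $e(s)\ge cs^2$ for $|s|\le\Omega$.*

*(b) If $s>0$ and $\ell=2\pi/s$, then $e'(s)/\ell\le2\pi(h^2-\ell^2)/\ell^4+Ce(s)$.*

*Proof.* Let $Y=X-X'$, where $X'$ is an independent copy. Then $\mathbb EY^2=2$, $\mathbb EY^4\le2h^2$, and
$$e(s)=\mathbb E(1-\cos sY)=\tfrac12\mathbb E|e^{isY}-1|^2.$$
The last form gives subadditivity. Fix $h_1\in(h,2\pi/\Omega)$. If $|Y|\le h_1$ and $|s|\le\Omega$, then $1-\cos sY\ge cs^2Y^2$. Also $\mathbb EY^2\mathbf 1_{|Y|\le h_1}\ge2-2h^2/h_1^2>0$. This proves (a).

The function $y\sin2\pi y-\pi y^2(y^2-1)$ is negative for $|y|\ge\frac32$, and it vanishes together with its derivative at $0$ and $\pm1$. It is therefore at most $C(1-\cos2\pi y)$ on $\mathbb R$. Substituting $y=Y/\ell$ and taking expectations gives (b). ∎

**Lemma A.5 (Local expansion).** *Let $W$ be a sum of $n$ or $n-1$ independent variables, each in $\mathcal C(\kappa)$ or standard normal. Let $\mathrm{He}_r$ be defined by $\mathrm{He}_r\varphi=(-1)^r\varphi^{(r)}$. For a kernel $g$, a fixed integer $r\ge0$, and all real $z$,*
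$$n^{(r+1)/2}\,\mathbb Eg^{(r)}(W-z\sqrt n)=\mathrm{He}_r(z)\varphi(z)\!\int\! g+O\Bigl(\frac{(1+|z|)^{r+3}\varphi(z)}{\sqrt n}+\frac1{n(1+|z|)^4}\Bigr).$$

*Proof.* Put $\bar\gamma=\mathbb EW^3/n$ and
$$\Delta(v)=\mathbb Ee^{ivW/\sqrt n}-e^{-v^2/2}\Bigl(1+\frac{\bar\gamma(iv)^3}{6\sqrt n}\Bigr).$$
We claim that $\Delta$ and its first four derivatives are $O(n^{-1}e^{-cv^2})$ on $|v|\le\Omega\sqrt n$.

For $|v|\le n^{1/10}$, expand the logarithm of each factor by Taylor's theorem. The sum of the logarithms is $-v^2/2+\bar\gamma(iv)^3/(6\sqrt n)$ plus a remainder which, with its first four derivatives, is $O((1+v^4)/n)$. Exponentiating proves the claim in this range. For larger $|v|$, Leibniz's rule gives at most $n^4$ terms, each with at least $n-5$ undifferentiated factors. Lemma A.4(a) bounds their sum by $Cn^4e^{-cv^2}$, which suffices after decreasing $c$.

By Fourier inversion, the left side of the lemma equals
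$$\int g(x)\Bigl(\mathrm{He}_r\varphi+\frac{\bar\gamma\,\mathrm{He}_{r+3}\varphi}{6\sqrt n}\Bigr)\Bigl(z+\frac x{\sqrt n}\Bigr)dx+\frac1{2\pi}\int(iv)^r\hat g\Bigl(\frac v{\sqrt n}\Bigr)\Delta(v)e^{-ivz}dv .$$
The function $\hat g$ is compactly supported and has four bounded continuous derivatives. Bounding the second integral directly for $|z|\le1$, and after four integrations by parts otherwise, gives $O(n^{-1}(1+|z|)^{-4})$.

For the first integral, use the following estimate. It holds for a fixed polynomial $P$ of degree $d$ and any measurable $g$ with $|g|\lesssim(1+|x|)^{-6}$:
$$\int g(x)(P\varphi)\Bigl(z+\frac x{\sqrt n}\Bigr)dx=(P\varphi)(z)\!\int\! g+O\Bigl(\frac{(1+|z|)^{d+1}\varphi(z)}{\sqrt n}+\frac1{n^2(1+|z|)^4}\Bigr).\tag{A.2}$$
To prove it, split the integral into three parts. On $|x|\le\sqrt n/(1+|z|)$, apply the mean value theorem. On the rest of $|x|\le\sqrt n|z|/2$, the mass of $|g|$ is $O((1+|z|)^5n^{-5/2})$, and both values of $P\varphi$ are $O(e^{-z^2/9})$. On the remaining set $|x|\gtrsim\sqrt n(1+|z|)$, so the mass of $|g|$ is $O(n^{-5/2}(1+|z|)^{-5})$. ∎

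**Lemma A.6 (Derivatives of steps).** *If $H$ is a step, then $H'$ and $xH'$ are kernels. Moreover $\int H'=1$ and $-\int xH'=\int(H-\mathbf 1_+)$.*

*Proof.* Take a Schwartz function $K$ with $\hat K=1$ near $[-\Omega,\Omega]$. Then
$$H'=K+(H-\mathbf 1_+)*K'=O((1+|x|)^{-8}).$$
The identities follow by integration by parts. ∎

## B. Deferred proofs

### B.1 The certificate (Lemma 4.1)

For $x\ne0$, write $\mathcal B-\mathbf 1_+=(\sin\pi x/\pi)^2m$. Since $\sum_{k\in\mathbb Z}(x-k)^{-2}=\pi^2/\sin^2\pi x$,
$$m(x)=\frac1x-\sum_{k\ge1}\frac1{(x+k)^2}\quad(x>0),\qquad m(x)=\sum_{k\ge0}\frac1{(|x|+k)^2}-\frac1{|x|}\quad(x<0).$$
The midpoint and trapezoid inequalities for convex functions give $m(x)\ge1/(|x|(2|x|+1))$. Euler–Maclaurin summation gives $m=m_0+O(|x|^{-9})$ at both infinities, where
$$m_0(x)=\frac1{2x^2}-\frac1{6x^3}+\frac1{30x^5}-\frac1{42x^7}.$$

Let $J(x)=\bigl(\sin(x/10)/(x/10)\bigr)^{10}$ and $w=J*(1+|\cdot|)^{-8}$. Both have spectrum in $[-1,1]$, and $w\asymp(1+|x|)^{-8}$. By the lower bound on $m$, we can fix $\tau_0>0$ so that
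$$m^\tau:=m-(\tau_0+\tau/x)J\ge0\qquad\text{for }|\tau|\le\tau_0 .$$

*Step 1: removing the slow tail.* For $R\ge4$, let $\chi(x)=(1-J(x/R))^4$. Then $0\le\chi\le1$ and $\chi\lesssim(x/R)^8$. Hence $m_0\chi$ is entire of type at most $1$, and $\int|m_0\chi|\lesssim1/R$. Write
$$m^\tau-m_0\chi=m^\tau(1-\chi)+(m^\tau-m_0)\chi .$$
The first term is nonnegative and is $O_R(|x|^{-12})$ at infinity. The second has modulus at most $C_1w/R$, with $C_1$ absolute. Indeed, it is $O(|x|^{-7}(x/R)^8)$ for $|x|\le1$, and $O(|x|^{-9}\cdot|x|/R)$ otherwise.

Put $g_0=\tau_0J+m_0\chi-C_1w/R$. Fix $R$ so large that $\alpha:=\int g_0/(4\pi^2)>0$, and define
$$F_\tau=\mathcal B-(\sin\pi x/\pi)^2\,(g_0+\tau J/x).$$
For $x\ne0$,
$$F_\tau-\mathbf 1_+=(\sin\pi x/\pi)^2\,(m^\tau-m_0\chi+C_1w/R).$$
Thus $0\le F_\tau-\mathbf 1_+\lesssim(1+|x|)^{-8}$, and $F_\tau=\mathbf 1_+$ on $\mathbb Z$, including at $0$. The spectrum of $F_\tau$ lies in $[-2\pi-1,2\pi+1]$.

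*Step 2: two integrals.* The transforms of $\mathcal B$ and $F_\tau$ are continuous away from $0$. In particular $\hat{\mathcal B}(2\pi)=0$. Expand $\sin^2\pi x$ in exponentials, and use $\int J(x)\sin(ax)\,dx/x=\pi$ for $a>1$. This gives
$$\hat F_\tau(2\pi)=\alpha+\frac{i\tau}{4\pi},\qquad\int(F_\tau-\mathbf 1_+)=\frac12-2\alpha .$$

*Step 3: separating the top frequency.* Take a Schwartz function $K$ with $\hat K$ equal to $1$ near $[-1,1]$ and supported in $[-2,2]$. Set
$$U_\tau=(F_\tau e^{-2\pi i\,\cdot})*K,\qquad H_\tau=F_\tau-2\operatorname{Re}[(e^{2\pi ix}-1)U_\tau].$$
Then $\hat U_\tau(s)=\hat F_\tau(2\pi+s)\hat K(s)$. This gives both spectral claims and, with Step 2, part (c). Part (a) follows from Step 1.

It remains to check the decay. The contribution of $F_\tau-\mathbf 1_+$ to $U_\tau$ is $O((1+|x|)^{-8})$. The contribution of $\mathbf 1_+$ is $e^{-2\pi ix}\int_{-\infty}^xK(y)e^{2\pi iy}dy$, which decays rapidly at both ends because $\hat K(-2\pi)=0$. ∎

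### B.2 Decorrelation at a near-lattice frequency

Let $f_j$ and $f_S$ be the characteristic functions of $X_j$ and $S$. Put $e_j(s)=1-|f_j(s)|^2$ and $A=\sum_je_j$. Then $|f_S|\le\exp(-A/2)$. By Lemma A.4, $\sqrt A$ is subadditive, and $A(s)\ge cns^2$ for $|s|\le\Omega$.

In this subsection and the next, assume $\varphi(t)\ge n^{-3/4}$. Then $N\ge n^{-5/4}$ and $t\lesssim\sqrt{\log n}$. For a kernel $g$ and fixed $k$, Lemma A.5 gives
$$\mathbb Eg(S-T)=N\Bigl(\int g+o(1)\Bigr),\qquad|\mathbb Eg^{(k)}(S-T)|\lesssim Nn^{-k/2}(1+t)^{k+3}.\tag{B.1}$$

**Lemma B.1.** *Suppose $\omega'\in[\omega/2,2\omega]$, $A'(\omega')=0$, and $a:=A(\omega')\le6\log n$. For a kernel $g$ with spectrum in $[-\omega/2,\omega/2]$,*
$$\bigl|\mathbb E[(e^{i\omega'S}-f_S(\omega'))\,g(S-T)]\bigr|\lesssim Nn^{-1/13}\bigl(a+|\omega'-\omega|\bigr)+Dn^{-21/10}.$$

*Proof.* The expectation equals
$$\frac1{2\pi}\int\hat g(s)e^{-isT}\bigl[f_S(\omega'+s)-f_S(\omega')f_S(s)\bigr]ds.\tag{B.2}$$
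Put $b_j=f_j(\omega')$, $a_j=e_j(\omega')$ and $\zeta_j=e^{i\omega'X_j}-b_j$. Then $\mathbb E\zeta_j=0$ and $\mathbb E|\zeta_j|^2=a_j$. Let
$$d_j(s)=f_j(\omega'+s)-b_jf_j(s)=\mathbb E\zeta_je^{isX_j}.$$
Since $e^{i\omega\xi}$ is constant, $d_j$ vanishes when $X_j$ has the law of $\xi$ and $\omega'=\omega$. Lemma A.3 and the smoothness of $f_\xi$ therefore give
$$\|d_j\|_{C^4[-\omega/2,\omega/2]}\lesssim\delta_j':=\delta_j+|\omega'-\omega|.$$
Write $D'=\sum_j\delta_j'$.

*Step 1: frequencies $|s|\ge(\log n)/\sqrt n$.* Subadditivity gives $e_j(\omega'+s)\ge e_j(s)/2-a_j$. So both $|f_j(\omega'+s)|$ and $|b_jf_j(s)|$ are at most $\exp(a_j/2-e_j(s)/4)$. By telescoping, the bracket in (B.2) is
$$O\bigl(D'\exp(a/2-A(s)/4)\bigr)=O(D'n^{-3}).$$

*Step 2: cancellation in three moments.* Put
$$L=n^{2/5},\qquad\rho_j=a_j+\delta_jL^{-4},\qquad\rho=\sum_j\rho_j\lesssim\log n,\qquad\mu_{jk}=\mathbb EX_j^k\zeta_j .$$
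We claim that
$$\Bigl|\sum_j\bar b_j\mu_{jk}\Bigr|\lesssim L^k\rho,\qquad\sum_j|\mu_{jk}|^2\lesssim L^{2k}\rho\qquad(k=1,2,3).\tag{B.3}$$
Since $x^4\lesssim Q(x)^2$ for $|x|>L$, Lemma A.3 gives $\mathbb E|X_j|^k\mathbf 1_{|X_j|>L}\lesssim\delta_jL^{k-4}$.

For $k=1$, let $Y_j=X_j-X_j'$ as in Lemma A.4. Then $\bar b_j\mu_{j1}=\mathbb EX_je^{i\omega'Y_j}$. By symmetry, its imaginary part is $e_j'(\omega')/2$, and these sum to zero. Its real part is $-\mathbb EX_j(1-\cos\omega'Y_j)$, of modulus $O(La_j+\delta_jL^{-3})=O(L\rho_j)$. Also $|\mu_{j1}|^2\le a_j$.

For $k=2,3$, use $(x+\sigma u)Q(x)=x^3-\kappa x-\sigma u$. Cauchy–Schwarz, with a split at $|X_j|=L$ in the second line, gives
$$|\mu_{j2}-\sigma u\mu_{j1}|=|\mathbb EQ(X_j)\zeta_j|\lesssim\sqrt{\delta_ja_j}\le L^2\rho_j,$$
$$|\mu_{j3}-\kappa\mu_{j1}|=|\mathbb E(X_j+\sigma u)Q(X_j)\zeta_j|\lesssim L\sqrt{\delta_ja_j}+\delta_j/L\lesssim L^3\rho_j .$$
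Together with the case $k=1$ and the bound $\rho_j\lesssim1$, these prove (B.3).

*Step 3: a polynomial product.* Because $1/f_j=1+s^2/2+O(|s|^3)$, the cubic Taylor polynomial of $d_j/f_j$ at $0$ is
$$P_j(s)=i\mu_{j1}(s+s^3/2)-\mu_{j2}s^2/2-i\mu_{j3}s^3/6 .$$
On the complex disc $|s|\le r_n:=n^{-5/12}$, (B.3) gives
$$\Bigl|\sum_j\bar b_jP_j\Bigr|+\sum_j|P_j|^2\lesssim\rho Lr_n=o(1).$$
Moreover,
$$|b_j+P_j|^2\le\exp\bigl(2\operatorname{Re}\bar b_jP_j+|P_j|^2\bigr).\tag{B.4}$$
Hence $\Psi=\prod_j(b_j+P_j)$ is $O(1)$ on the disc.

In fact $|\Psi-\Psi(0)|\lesssim\rho$ there. If $a\ge\frac12$, this follows from boundedness. If $a<\frac12$, then $|b_j|^2=1-a_j>\frac12$, and
$$\sum_j\log(1+P_j/b_j)=\sum_j\bar b_jP_j+O\Bigl(\sum_j(a_j|P_j|+|P_j|^2)\Bigr).$$
The right side is both $O(\rho)$ and $o(1)$, so exponentiating gives the bound.

Since $\Psi(0)=f_S(\omega')$, Cauchy's estimates yield, for $|s|\le r_n/2$,
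$$\Psi(s)-f_S(\omega')=\sum_{k=1}^{11}\Psi_ks^k+O\bigl(\rho|s/r_n|^{12}\bigr),\qquad|\Psi_k|\lesssim\rho r_n^{-k}.$$

*Step 4: frequencies $|s|\le(\log n)/\sqrt n$.* Here $d_j/f_j=P_j+O(\delta_j's^4)$ and $D's^4=o(1)$. Telescope once more, bounding the mixed products by (B.4) with $O(\delta_j's^4)$ added to the exponent. We obtain
$$f_S(\omega'+s)=f_S(s)\prod_j(b_j+d_j/f_j)=f_S(s)\bigl(\Psi(s)+O(D's^4)\bigr).$$
Since $|f_S(s)|\le e^{-cns^2}$, the two remainders contribute $O(D'n^{-5/2}+\rho n^{-3/2})$ to (B.2).

The integrals of the eleven monomials can be extended to the whole spectrum of $g$ at a cost $O(\rho n^{-3})$. The $k$th then has modulus $|\Psi_k\mathbb Eg^{(k)}(S-T)|$. By (B.1), this is
$$O\bigl(\rho Nn^{-k/12}(1+t)^{k+3}\bigr)=O(\rho Nn^{-1/13}).$$
Finally, substitute $\rho=a+Dn^{-8/5}$ and $D'=D+n|\omega'-\omega|$, and use $n^{-5/4}\le N\le n^{-1/2}$. ∎

### B.3 Reduction to the widest lattice (Proposition 4.2)

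Let $I=[(2\pi-2)/h,(2\pi+1)/h]$. Suppose $2\pi/\ell$ is within $o(1)$ of $I$. Then $H_\tau(\cdot/\ell)$ is a step, because $1-1/(4\pi^2)<0.98$. Also $U_\tau(\cdot/\ell)$ is a kernel with spectrum in $[-\omega/2,\omega/2]$. Lemma A.6, Lemma 4.1(c) and (B.1) give, uniformly in such $\ell$ and in $\tau$,
$$\frac{d}{d\ell}\,\mathbb EH_\tau\bigl((S-T)/\ell\bigr)=\bigl(\tfrac12+o(1)\bigr)N.\tag{B.5}$$

*Case 1: $A>6\log n$ on $I$.* Then $|f_S|\le n^{-3}$ on $I$. Fourier inversion gives $\mathbb Ee^{i\omega(S-T)}U_0((S-T)/h)=O(n^{-3})$. By Lemma 4.1 and (B.1),
$$\mathbb P(S\ge T)\le\mathbb EH_0\bigl((S-T)/h\bigr)-2hN(\alpha+o(1))+O(n^{-3}).$$
This proves the proposition with $\tau=0$.

*Case 2: $A(s_0)\le6\log n$ for some $s_0\in I$.* Let $\omega'$ minimize $A$ on $[s_0-\omega/2,s_0+\omega/2]$. Put $a=A(\omega')$ and $h'=2\pi/\omega'$. By subadditivity,
$$cn(\omega'-s_0)^2\le A(\omega'-s_0)\le24\log n .$$
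Thus $\omega'=s_0+o(1)$ is an interior minimum, and $A'(\omega')=0$. Summing Lemma A.4(b) over $j$ now gives
$$h'-h\le Ca/n.\tag{B.6}$$

By (B.1), uniformly in $\tau$,
$$\nu_\tau:=\mathbb EU_\tau\bigl((S-T)/h'\bigr)=h'N\bigl(\alpha+i\tau/(4\pi)+o(1)\bigr).$$
The imaginary part is continuous in $\tau$ and has opposite signs at $\pm\tau_0$. Choose $\tau$ so that $\nu_\tau$ is real. Then $\nu_\tau\ge cN$. Lemmas 4.1(a) and B.1 give
$$\begin{aligned}\mathbb P(S\ge T)\le{}&\mathbb EH_\tau\bigl((S-T)/h'\bigr)-2\nu_\tau\bigl(1-\operatorname{Re}[e^{-i\omega'T}f_S(\omega')]\bigr)\\&+CNn^{-1/13}(a+|h'-h|)+CDn^{-21/10}.\end{aligned}$$
The second term is at most $-2\nu_\tau(1-e^{-a/2})\le-cNa/\log n$.

By (B.5), the first term together with the error in $|h'-h|$ is at most $\mathbb EH_\tau((S-T)/h)+N(h'-h)_+$. After applying (B.6), the terms containing $a$ total at most
$$Na\bigl(-c/\log n+Cn^{-1/13}+C/n\bigr)\le0 .$$
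This completes the proof. ∎

### B.4 Replacement (Proposition 4.3)

Replace the copies of $\xi$ in $S^*$ by the $X_j$, one at a time. The $j$th increment is $\mathbb EG(X_j)-\mathbb EG(\xi)$, where $G(x)=\mathbb EH(W+x-T)$ and $W$ is the sum of the other $n-1$ variables.

Apply Lemma A.5 to $H'$, with $z=t-x/\sqrt n$. It gives
$$|G^{(r)}(x)|\lesssim n^{-r/2}\bigl(e^{-z^2/3}+n^{-1}(1+|z|)^{-4}\bigr)\qquad(1\le r\le4),\tag{B.7}$$
$$\sigma G'''(x)/6=\beta+O\bigl(n^{-2}e^{-t^2/4}+n^{-5/2}(1+t)^{-4}\bigr)\qquad(|x|\le h).\tag{B.8}$$
In particular, Fact A.2 gives $|G-\Pi|\lesssim Q^2/n^2$. By (A.1) and Lemma A.3, the increment is $-\beta\delta_j+O(\delta_j/n^2)$. This proves the bound on $\Lambda$ in (a).

For (b), fix $\eta$ and let $o(\cdot)$ refer to $\min(n,t)\to\infty$. The error in (B.8) is $o(T^{-4})$. By (A.1) and Lemma A.3, it suffices to show that, uniformly in $x$,
$$\mathbf 1_{x\ge(1+\eta)T}-o(1)\frac{Q(x)^2}{T^4}\le(G-\Pi)(x)\le\mathbf 1_{x>(1-\eta)T}+o(1)\frac{Q(x)^2}{T^4}.\tag{B.9}$$

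If $x\le(1-\eta)T$, the point $x'$ in Fact A.2 has $z\ge\eta t$. Then (B.7) gives $G^{(4)}(x')=o(T^{-4})$, which proves (B.9) in this range.

For the other range, note that $|H-\mathbf 1_+|\lesssim w(\cdot/h)$, with $w$ from Section B.1. Applying Lemma A.5 to this kernel gives, for all $x$,
$$G(x)=\mathbb P(W+x\ge T)+O(n^{-1/2}).$$
Thus $-o(1)\le G\le1+o(1)$. By Chebyshev's inequality, $G=1-o(1)$ on $x\ge(1+\eta)T$, and $G=o(1)$ on $[-h,h]$.

Together with (B.7), this shows that the $r$th Newton coefficient of $\Pi$ is $o(T^{-r})$, for $0\le r\le3$. For $x>(1-\eta)T$ we have $Q(x)^2/T^4\asymp(x/T)^4\gtrsim1$, and hence $\Pi(x)=o(1)Q(x)^2/T^4$. This proves (B.9).

To estimate $\Lambda^*$, run the same replacement with standard normal summands $Z_j$, as Lemma A.5 permits. Now $\delta_j=u$, $\mathbb EQ(Z_j)^2=2+u^2$, and $\mathbb P(Z_j>T/2)=o(T^{-4})$. Hence
$$\mathbb EH(S^*-T)-\mathbb EH(\sqrt nZ_1-T)-nu\beta$$
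is always $O(1/n)$, and is $o(1/(nt^4))$ as $\min(n,t)\to\infty$. Applying (A.2) to $H-\mathbf 1_+$ shows that $\mathbb EH(\sqrt nZ_1-T)$ equals $\bar\Phi(t)+N\int(H-\mathbf 1_+)$ to the same accuracy. ∎

### B.5 Proof of the map (Theorem 3.1)

*Aligning the lattice.* Suppose $t\le\log n$. Locally in $\kappa$, the derivative of $np_\sigma+T/h$ with respect to $\kappa$ has modulus of order $n$. So there are $\kappa_-\le\kappa\le\kappa_+$, within $O(1/n)$ of each other, for which $t$ is a lattice threshold.

At a lattice threshold, $(S^*-T)/h$ is an integer. Lemma 4.1(a) then gives
$$B_n(t,\kappa)=\mathbb EH_\tau\bigl((S^*-T)/h\bigr)\qquad\text{for every }\tau.\tag{B.10}$$

*Bounded $t$.* Propositions 4.2 and 4.3(a), with $0\le D\le2un$, give
$$\mathbb P(S\ge T)\le\bar\Phi(t)+Nh/2+nu\beta+O(1/n)=\bar\Phi(t)+M_n(t)+O(1/n).$$
Conversely, (B.10) and Proposition 4.3(a), both applied at $\kappa_-$, give
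$$B_n(t,\kappa_-)=\bar\Phi(t)+M_n(t)+O(1/n).$$
On bounded sets $M_n\asymp n^{-1/2}$, so the theorem holds there.

*Large $t$: a two-sided expansion.* Fix a small $\eta>0$. The functions $F^+(x)=F_0(x/(2h))$ and $F^-(x)=1-F^+(-x)$ are steps, and $F^-\le\mathbf 1_+\le F^+$. Take $t_0\ge\max(3,\eta^{-1/2})$ as in Proposition 4.3(b). For $t\ge t_0$, that proposition gives
$$\begin{aligned}\sum_j\mathbb P\bigl(X_j\ge(1+\eta)T\bigr)-\mathcal E&\le\mathbb P(S\ge T)-\bar\Phi(t)-\beta\sum_j\gamma_j\\&\le\sum_j\mathbb P\bigl(X_j>(1-\eta)T\bigr)+\mathcal E,\end{aligned}\tag{B.11}$$
where $\mathcal E=C(N+\eta/(nt^4))$ and $C$ does not depend on $\eta$.

Define
$$M^*=\max_{|\gamma|\le u}\frac{2\Gamma\gamma+u^2-\gamma^2}{nt^4}\ \ge\ \frac{\max(u^2,2u\Gamma)}{nt^4}.$$
The maximizer is $\min(\Gamma,u)$. So $M^*=M_n$ for $t>t_n$, and $M^*=(1+O(t^{-2}))M_n$ for $t_0\le t\le t_n$. Moreover,
$$N=\frac{12\Gamma}{nt^6},\qquad\beta=\frac{2(1-t^{-2})\Gamma}{T^4}.\tag{B.12}$$
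Hence $\mathcal E\lesssim\eta M^*$, and replacing $\beta$ by $2\Gamma/T^4$ in (B.11) costs $O(\eta M^*)$.

*Upper bound.* Markov's inequality applied to $(X_j^2-\gamma_jX_j-1)^2$, with Lemma A.3, gives
$$\mathbb P\bigl(|X_j|>(1-\eta)T\bigr)\le(1+C\eta)(u^2-\gamma_j^2)/T^4.\tag{B.13}$$
Inserting this in (B.11) yields $V_n-\bar\Phi\le(1+C\eta)M^*$.

*Witness.* For $\gamma\in[0,u]$, put
$$\theta=u^2-\gamma^2,\qquad y=(1+2\eta)T,\qquad q=(1-\eta)\theta/y^4 .$$
Let $\tilde X$ equal $y$ with probability $q$. Otherwise, let it follow the two-point law with moments $0,1,\gamma,1+\gamma^2$. The first three moments of $\tilde X$ differ from $0,1,\gamma$ by $O(\theta/T)$, and $\mathbb E\tilde X^4\le\kappa-\eta\theta$.

Let $X$ be $\tilde X$ standardized. For large $n$,
$$\mathbb EX^4\le\kappa-\eta\theta+O(\theta/T)\le\kappa,\qquad\mathbb EX^3=\gamma+O(1/T),\qquad\mathbb P\bigl(X\ge(1+\eta)T\bigr)=q .$$
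Take $\gamma=\min(\Gamma,u)$ and i.i.d. copies of $X$. Then (B.11) gives $\mathbb P(S\ge T)-\bar\Phi\ge(1-C\eta)M^*$, uniformly in $t\ge t_0$. Since $\eta$ was arbitrary, the theorem follows. ∎

### B.6 Exact extremality (Theorem 3.2)

*(i)* For $t\le t_n$ we have $\varphi(t)\ge12u/(\sqrt n\,t_n^6)\ge n^{-3/4}$. Propositions 4.2 and 4.3, with (B.10), give
$$\mathbb P(S\ge T)-B_n(t,\kappa)\le-\beta D+\Lambda+CDn^{-21/10}.\tag{B.14}$$
We show that the right side is negative whenever $D>0$. Choose $\eta$ small in terms of $\varepsilon$, and take $t_0$ as in Section B.5, valid also for the steps $H_\tau(\cdot/h)$.

Suppose $t\le t_0$. By Proposition 4.3(a), the right side of (B.14) is at most $D(C/n^2-\beta)$, with $C$ independent of $\varepsilon$. On $[0,2]$ we have $\beta\ge c|t-1|n^{-3/2}\ge cC_0/n^2$, so a large $C_0$ suffices. On $[2,t_0]$ we have $\beta\ge\varphi(t_0)n^{-3/2}/2$, so a large $n$ suffices.

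Suppose $t\ge t_0$. By monotonicity of $\Gamma_n$,
$$\Gamma\ge ue^{\varepsilon/2}(1-\varepsilon/t_n^2)^3\ge ue^{\varepsilon/3}.$$
Since $u^2-\gamma_j^2\le2u\delta_j$, Proposition 4.3(b) and (B.13) give $\Lambda\le(2u+C\eta)D/T^4$. Also $T^4n^{-21/10}\to0$. By (B.12), the right side of (B.14) is at most
$$\frac D{T^4}\Bigl(-2(1-\eta)ue^{\varepsilon/3}+2u+C\eta+o(1)\Bigr),$$
which is negative for small $\eta$ and large $n$.

If $D=0$, every $X_j$ has the law of $\xi$, and the tail equals $B_n$.

*(ii)* Take $\kappa_\pm$ from Section B.5. The first inequality holds because the classes are nested. For the second, apply (i) at $\kappa_+$ with $\varepsilon/2$. This is allowed because the constants are locally uniform in $\kappa$, and $t_n^2$ changes by $o(1)$.

For the third, write both binomial tails by (B.10), with $\tau=0$. Changing the span from $h(\kappa_-)$ to $h(\kappa_+)$ costs $O(N/n)$, by (B.5). Viewed in $\mathcal C(\kappa_+)$, the two-point summands for $\kappa_-$ have $D=O(1)$. Replacing them costs $O(\beta+n^{-2})$, by Proposition 4.3(a). The total is $O(n^{-3/2})$.

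*(iii)* Here $\Gamma\le ue^{-\varepsilon/3}$. A two-point law in $\mathcal C(\kappa)$ is supported on the roots of $x^2-\gamma x-1$ with $|\gamma|\le u$, hence in $[-h,h]$. For such summands, (B.11) bounds the excess by
$$\frac{2u\Gamma}{nt^4}+C\eta M_n\le\Bigl(\frac1{\cosh(\varepsilon/3)}+C\eta\Bigr)M_n .$$
The three-point witness has excess at least $(1-C\eta)M_n$, which is larger for small $\eta$. ∎

### B.7 Applications, proved

*Corollary 5.1.* Put $R_n=u^2/(nt^4)$. Uniformly in $t\ge1$,
$$t^2N=o(\bar\Phi+R_n).$$
Indeed, $t^2N\lesssim t^3\bar\Phi/\sqrt n$ handles $t\le\log n$, and $t^2N/R_n=12\Gamma/u^2\to0$ handles larger $t$.

For $t\le t_n$ we have $M_n\lesssim t^2N$ and $R_n=o(\bar\Phi)$. For $t>t_n$ we have $0\le M_n-R_n\lesssim t^2N$. Theorem 3.1 now gives the formula for $V_n$.

For bounded $t$, the two-sided formula follows from $V_n^{(2)}\le2V_n$ and the central limit theorem. For $t\ge t_0$, add (B.11) for $(X_j)$ and for $(-X_j)$. The skewness terms cancel. Then (B.13) gives the upper bound, and the witness with $\gamma=0$ gives the lower bound.

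The ratio tends to $1$ exactly when $nt^3\varphi(t)\to0$. Taking logarithms gives the stated criterion. ∎

*Corollary 5.2.* The first formula follows by inverting $V_n=\bar\Phi+M_n+O(1/n)$ near $z_p$, since $V_n$ is nonincreasing.

For the second, let $t^*$ be the stated maximum and fix a small $\eta>0$. We use $\bar\Phi((1+\eta)z)\le e^{-\eta z^2}\bar\Phi(z)$ for $z\ge0$. At $(1-\eta)t^*\ge1$, one of $\bar\Phi$ and $R_n$ is at least $(1+c\eta)p$.

At $(1+\eta)t^*$ there are two cases. If $e^{-\eta z_p^2}\le\eta$, then
$$\bar\Phi+R_n\le\bigl(\eta+(1+\eta)^{-4}\bigr)p\le(1-\eta)p.$$
Otherwise $p$ is bounded below in terms of $\eta$, so $R_n=o(p)$, while $\bar\Phi\le e^{-\eta}p$. Corollary 5.1 therefore places $t_{p,n}$ between $(1-\eta)t^*$ and $(1+\eta)t^*$ for all large $n$. ∎
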